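# DIMENSION-FREE CONVERGENCE OF OPTIMAL NEURAL FLOWS TO DYNAMIC OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruiz-Balet and Zuazua asked how far the optimal flows of neural transport equations are from dynamic optimal transport. Phung and Tran obtained convergence without a rate for continuous densities on smooth convex domains. We show that $N$ Gaussian, sigmoidal or ReLU neurons follow the displacement interpolation of any Borel map of the cube, from any initial measure, with squared velocity error $O(d^2\log N/N)$ in every dimension $d\ge2$. The reaction term is also neural, and the terminal error is arbitrarily small at fixed width. For atomless initial measures, the least neural kinetic energy therefore exceeds $W_2^2$ by $O(d^2\log N/N)$. For ReLU and $d\ge3$, this rate in $N$ is sharp up to the logarithm. We also obtain a dimension-free rate for the Wasserstein–Fisher–Rao problem.

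**Contents.** 1. Introduction. 2. Settings and main results. 3. Proofs of the main results. Appendix A. Proofs of the lemmas.

## 1. Introduction

Let $(x_j,y_j)_{j=1}^M$ be inputs and labels in $\mathbb R^d$. In the limit of many layers, a residual network of width $N$ carries the inputs to the labels along the neural differential equation

$$\dot x=v_t(x),\qquad v_t(x)=\sum_{k=1}^NW_k(t)\,\sigma(A_k(t)x+b_k(t)).\tag{1}$$

When the data form a measure whose mass may change, (1) becomes the neural transport equation

$$\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=\zeta_t\mu_t,\qquad \zeta_t(x)=\sum_{k=1}^Nw_k(t)\cdot\sigma(A_k(t)x+b_k(t)).\tag{2}$$

The comparison of its optimal flows with dynamic optimal transport was proposed in [17, Section 7]. Phung and Tran [15, Theorem 11] considered the displacement interpolation of a regularized unbalanced problem, for continuous densities with smooth convex supports. They approximated its velocity in $L^2$ by Gaussian networks and proved weak convergence of the endpoint measures. Their theorem does not bound the width, their reaction term is not a network, and they do not consider energy-minimizing neural flows. This leaves the following problem.

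**Quantitative Control and Optimal Transport Problem:** *Fix $N$. By how much does the least energy needed to steer (2) from $\mu$ to $\nu$ exceed the optimal transport cost? How far are the minimizing neural flows from the optimal flow?*

The controllability theorems of [8, 17] concern the terminal state. Fast switching lets a narrow network track positions at all times [6, 7], but it does not make velocities or kinetic energies converge. Optimal maps are approximated by linear-control systems in [18]. The rates of [14], for deep networks, depend on smoothness and dimension. The rate $N^{-1/2}$ of [12] requires Sobolev regularity of order greater than $d/2$. A complementary cost, the Barron norm of the velocity, is studied in [5].

We obtain the velocity error $(\log N/N)^{1/2}$ with no regularity assumption, and a nearly matching lower bound for ReLU. To our knowledge, neither was known. The argument has three steps.

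- First, we let the network decide where the mass is. We keep the mass near $O(n)$ moving hyperplanes in each coordinate direction. One-dimensional interpolation then produces the velocity with $O(nd)$ neurons, whatever the number of particles (Subsection 2.2).
- Second, we round straight lines to paths that stay on such hyperplanes. Position and velocity are rounded one coordinate at a time, so the counting problem is two-dimensional for every $d$ (Subsection 2.3).
- Finally, we deduce the upper bounds. The lower bound comes from splitting a thin spherical shell (Subsection 2.4).

Several ingredients come from earlier work. Compressing a measure to finitely many clusters is used in [17], and squeezing before transporting is used for weak Sobolev metrics in [10]. Steering ensembles by Lie brackets follows [1, 4]. The stability argument in Theorem 9(ii) is of the type found in [9, 11], and the cone geodesics in Lemma 6 come from [3, 13].

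## 2. Settings and main results

### 2.1. The problem of minimizing the neural energy

Throughout, $d\ge2$, $Q=[0,1]^d$, and the time horizon is $1$. Superscripts denote coordinates. Except in Subsection 3.4, the constants in $C$, $\lesssim$ and $\asymp$ are absolute. The activation is one of the following:

- (A1) $\sigma(x)=e^{-\|x\|^2}(1,\dots,1)^\top$, as in [15];
- (A2) $\sigma(x)^i=1/(1+e^{-x^i})$;
- (A3) $\sigma(x)^i=\max\{x^i,0\}$, as in [17].

Put $\sigma_0(s)=\sigma(se_1)^1$. In each case, one neuron can contribute to $(v,\zeta)$ any vector multiple of $\sigma_0(u\cdot x+\beta)$.

A *control of width $N$* consists of bounded measurable functions of time $W_k,A_k\in\mathbb R^{d\times d}$ and $w_k,b_k\in\mathbb R^d$. It is *frozen* if $A_k,b_k$ are constant and $W_k,w_k$ are smooth. Let $X_t$ be the flow of (1), and write $\dot X_t=v_t(X_t)$. The solution of (2) with $\mu_0=\mu$ is

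$$\mu_t=(X_t)_\#(a_t\mu),\qquad a_t=\exp\int_0^t\zeta_s(X_s)\,ds.$$

Its energy is

$$\mathcal E=\int_0^1\!\!\int\Big(\|v_t\|^2+\tfrac14\zeta_t^2\Big)d\mu_t\,dt.$$

A Lipschitz flow cannot reach every target exactly. We therefore define $\mathcal A_N(\mu,\nu)$ as the least value of $\liminf\mathcal E$ along sequences of controls of width $N$ with $\zeta=0$, $\mu_0=\mu$ and $W_2(\mu_1,\nu)\to0$. Such a sequence is *optimal* if $\mathcal E\to\mathcal A_N(\mu,\nu)$. We define $\mathcal B_N(\mu,\nu)$ in the same way, allowing $\zeta\ne0$ and requiring $\mu_1\to\nu$ weakly. Diagonal arguments show that optimal sequences exist and that both quantities are lower semicontinuous in $\nu$.

Without the neural constraint, the least energies are $W_2^2$ [2] and the squared Wasserstein–Fisher–Rao distance $\mathrm{WFR}^2$. We use two facts from [3, 13].

- (W1) $\mathrm{WFR}$ is a metric that induces weak convergence of finite measures. Its square is at most the sum of the masses, and $\mathrm{WFR}\le W_2$ for equal masses.
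- (W2) For nonzero finitely supported $\mu,\nu$, there are finitely many quadruples $(x,y,r_0,r_1)$, with $x,y\in\operatorname{supp}(\mu+\nu)$, $\|x-y\|\le\pi/2$ and $r_0,r_1\ge0$, such that
$$\mu=\sum r_0^2\delta_x,\qquad \nu=\sum r_1^2\delta_y,\qquad \mathrm{WFR}^2(\mu,\nu)=\sum\big|r_0-r_1e^{\mathrm i\|x-y\|}\big|^2.$$

Fact (W2) is the semi-coupling formula, with each pair at distance greater than $\pi/2$ replaced by two stationary pairs of the same total cost.

### 2.2. Transport along moving hyperplanes

Given a finite measure $\mu$ on $Q$, fix $c\in\mathbb R$ such that $\mu$-almost every point is *regular*, meaning that none of its coordinates lies in $c+\mathbb Q$. This excludes only countably many $c$. Let $\lceil x\rceil_h$ be the upward rounding of each coordinate of $x$ to $c+h\mathbb Z$. For an integer $n\ge16$, set $I=[4/n,1-4/n]$.

A *configuration* is an element $p\in(\mathbb R^d)^M$, with norm $|p|=\max_j\|p_j\|$. It is *simple* if its points are distinct. A continuous path $z$ of configurations is *$m$-aligned* if time splits into finitely many intervals, on each of which the $dM$ functions $z_j^i$ are affine and at most $m$ of them are distinct.

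We use the following classes of scalar functions and controls.

- Under (A1) or (A2), $\mathcal G_m$ is the span of $\sigma_0(s-k)$, $0\le k<3m$. The class $\mathcal C_m$ consists of the controls built from the $3md$ fixed neurons $\sigma_0(x^l-k)$.
- Under (A3), $\mathcal G_m$ consists of the linear combinations of at most $4m$ translates of $\sigma_0$. The class $\mathcal C_m$ consists of all controls of width $4m(d+1)$.

The first lemma says that small rearrangements are cheap.

**Lemma 1.** *Let $z$ be a configuration whose coordinates take at most $m$ values. There are $K,\delta_0>0$ with the following property. If $\delta<\delta_0$ and $\tau>0$, any two simple configurations within distance $\delta$ of $z$ are joined in time $\tau$ by a control in $\mathcal C_m$, with $\zeta=0$ and speed $|\dot p|\le K\delta/\tau$.*

This lets hyperplanes cross, and lets particles pass from one hyperplane to another.

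**Lemma 2.** *Let $z$ be $m$-aligned on $I$, let $\alpha_1,\dots,\alpha_M\in L^2(I)$, and let $\varepsilon>0$. Any two simple configurations sufficiently close to the respective endpoints of $z$ are joined by a trajectory $p(t)$ of a control in $\mathcal C_m$ such that*

$$\sup_I|p-z|^2+\int_I\Big(|\dot p-\dot z|^2+\max_j|\zeta_t(p_j)-\alpha_j|^2\Big)dt<\varepsilon.$$

For an integer $L\ge1$, put $\eta=1/(nL)$. The open cubes of the lattice $(c+\eta\mathbb Z)^d$ are called *cells*. The next lemma collapses all cells with a width independent of $L$.

**Lemma 3.** *The following exist, each with $\lesssim nd$ neurons, constant $A_k,b_k$, no reaction, and velocity components bounded by $2$.*

*(i) Autonomous fields $U_\varsigma$ whose time-$1/n$ flows converge, as $\varsigma\to0$, to $\lceil x\rceil_{1/n}$ at every $x\in[-\frac12,\frac32]^d$ with no coordinate in $c+\frac1n\mathbb Z$.*

*(ii) A sequence of controls on $[0,2/n]$ whose terminal maps converge in $\mu$-measure to the map sending each cell to its centre.*

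The three lemmas are proved in Subsections A.1–A.3. Together they turn aligned paths into neural flows.

**Proposition 4.** *Let $m\ge n$, and let $Q_1,\dots,Q_M$ be the cells of positive $\mu$-mass. Let $y_j\in Q$ be regular, and let $\alpha_j\in L^2(0,1)$ vanish outside $I$. Let $z$ be $m$-aligned on $I$, with*

$$z_j(4/n)=\lceil x\rceil_{1/n}\ \text{ for }x\in Q_j,\qquad z_j(1-4/n)=\lceil y_j\rceil_{1/n}.$$

*For a control and $x\in Q_j$, define*

$$\begin{aligned}R(x)={}&\|X_1(x)-y_j\|^2+\sup_{t\in I}\|X_t(x)-z_j(t)\|^2+\sup_{t\in[0,1]}\big|a_t(x)-e^{\int_0^t\alpha_j}\big|^2\\&+\int_I\Big(\|\dot X_t(x)-\dot z_j\|^2+|\zeta_t(X_t(x))-\alpha_j|^2\Big)dt.\end{aligned}$$

*For every $\varepsilon>0$ there is a control of width $\lesssim md$, frozen under (A1) and (A2), such that $\int R\,\sup_ta_t\,d\mu<\varepsilon$. Outside $I$, it satisfies $\zeta=0$ and $|v^i|\le2$.*

Note that $\sup_ta_t\ge a_0=1$. The proof is in Subsection 3.1.

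### 2.3. Rounding the geodesics

**Lemma 5.** *Let $n\ge16$ be a power of two. To all $x,y\in Q$ one can assign a path $z:I\to\mathbb R^d$ from $\lceil x\rceil_{1/n}$ to $\lceil y\rceil_{1/n}$ so that every finite family of these paths is $Cn$-aligned, and*

$$\sup_I\|z(t)-(1-t)x-ty\|^2\lesssim\frac dn,\qquad\int_I\|\dot z-(y-x)\|^2dt\lesssim\frac{d\log n}n.$$

**Lemma 6.** *Let $n\ge27$ be the cube of an integer. Consider $x,y\in(c+\frac1n\mathbb Z)^d\cap[0,2]^d$ with $\theta=\|x-y\|\le\pi/2$, and $r_0,r_1>0$. Put $r(t)=|(1-t)r_0+tr_1e^{\mathrm i\theta}|$. To all such data one can assign a path $z:[0,1]\to\mathbb R^d$ from $x$ to $y$ so that every finite family of these paths is $Cn\log n$-aligned, and*

$$\int_0^1\big(r^2\|\dot z\|^2+\dot r^2\big)dt\le|r_0-r_1e^{\mathrm i\theta}|^2+Cd\,(r_0^2+r_1^2)\,n^{-2/3}.$$

The proofs are in Subsections A.4 and A.5.

### 2.4. Solution of the quantitative problem

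For a map $S$, write $\mathbb T_t(x)=(1-t)x+tS(x)$. We denote the norm of $L^2(\mu)$ by $\|\cdot\|_\mu$.

**Theorem 7.** *Let $\mu$ be any probability measure on $Q$, let $S:Q\to Q$ be Borel, and let $\alpha:[0,1]\times Q\to\mathbb R$ be bounded and Borel. Put $\bar a_t=\exp\int_0^t\alpha_s\,ds$. For every $N\ge Cd$ and every $\varepsilon>0$ there is a control of width $N$, frozen under (A1) and (A2), such that*

$$\int_0^1\|\dot X_t-\dot{\mathbb T}_t\|_\mu^2\,dt\le Cd^2\frac{\log N}N,\qquad\sup_t\|X_t-\mathbb T_t\|_\mu^2\le\frac{Cd^2}N,\tag{3}$$

$$\int_0^1\|\zeta_t(X_t)-\alpha_t\|_\mu^2\,dt+\sup_t\|a_t-\bar a_t\|_\mu^2\le\frac{C_\alpha d}N,\tag{4}$$

$$\|X_1-S\|_\mu+\|a_1-\bar a_1\|_\mu\le\varepsilon.\tag{5}$$

*Here $C_\alpha$ depends only on $\sup|\alpha|$. If $\alpha=0$, one can take $\zeta=0$.*

**Remark 8.** After rescaling, the setting of [15, Theorem 11] is the case where $\mu$ has their density $\bar f$, $S$ is their map $\nabla\phi$, and $\alpha_t$ is their reaction term evaluated along $\mathbb T_t$. As in that theorem, $A_k,b_k$ are constant. By (5), the terminal measures now converge weakly to $S_\#(\bar a_1\mu)$ at fixed width.

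The velocity error in (3) is measured along the flow, whereas [15] uses Lebesgue measure. The former is the norm that controls the energy. We claim no accuracy away from the mass, and this is why the exponent can be independent of $d$.

For probability measures, put $\Delta_N=\mathcal A_N(\mu,\nu)-W_2^2(\mu,\nu)$.

**Theorem 9.** *Let $\mu,\nu$ be probability measures on $Q$, with $\mu$ atomless, and let $N\ge Cd$.*

*(i) We have $0\le\Delta_N\le Cd^2\log N/N$.*

*(ii) Suppose that $\mu$ has a bounded density $f$, and let $S=\nabla\phi$ be the Brenier map to $\nu$. Every optimal sequence satisfies*

$$\limsup\int_0^1\|\dot X_t-\dot{\mathbb T}_t\|_\mu^2\,dt\le\Delta_N+d\sqrt{2\|f\|_\infty\Delta_N}.$$

*If $\phi$ can be chosen convex on $\mathbb R^d$ with $\Lambda$-Lipschitz gradient, the right side can be replaced by $\max\{1,\Lambda\}\Delta_N$.*

**Theorem 10.** *Assume (A3) and $d\ge3$. There is $c_d>0$ such that, for every $N$, some pair of probability measures on $Q$ with bounded densities satisfies $\Delta_N\ge c_d/N$. Moreover, a single pair of absolutely continuous probability measures on $Q$ satisfies $\Delta_N\ge c_d/(N\log^2N)$ for all $N\ge2$.*

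**Theorem 11.** *Let $\mu,\nu$ be finite measures on $Q$, with $\mu\ne0$ atomless. For $N\ge Cd$,*

$$0\le\mathcal B_N(\mu,\nu)-\mathrm{WFR}^2(\mu,\nu)\le Cd^2\big(\mu(Q)+\nu(Q)\big)\Big(\frac{\log N}N\Big)^{2/3}.$$

**Remark 12.** These results concern the width. The upper bounds give no estimate on the size or time variation of the weights, and Theorem 10 imposes none. A factor $\log N$ separates Theorems 9(i) and 10. We prove no lower bound for $d=2$ or for (A1) and (A2), and we do not claim that the exponent $2/3$ is optimal.

## 3. Proofs of the main results

### 3.1. Proof of Proposition 4

After an arbitrarily small perturbation that preserves their roundings, the $y_j$ are distinct. Let $x_j$ be the centre of $Q_j$. Let $p,q$ be the images of $(x_j)$ and $(y_j)$ under the time-$1/n$ flow of $U_\varsigma$. These configurations are simple, and they converge to the endpoints of $z$ as $\varsigma\to0$.

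Fix a tolerance in Lemma 2, and then take $\varsigma$ small enough for that lemma to apply to $p,q$. On $[2/n,1]$, use

- the field $U_\varsigma$ on $[2/n,3/n]$;
- the control of Lemma 2 from $p$ to $q$ on $I$;
- the field $-U_\varsigma$ on $[1-1/n,1]$;
- zero at all other times.

This control sends $x_j$ to $y_j$.

Precede it by any control on $[0,2/n]$ without reaction. For $x\in Q_j$ we then have $R(x)\sup_ta_t(x)=F_j(X_{2/n}(x))$, where $F_j$ is continuous and does not depend on the preceding control. If the tolerance is small, then $\sum_j\mu(Q_j)F_j(x_j)<\varepsilon$.

Now use the controls of Lemma 3(ii) on $[0,2/n]$. Their terminal maps are uniformly bounded on $Q$, so bounded convergence gives

$$\int R\,\sup_ta_t\,d\mu\longrightarrow\sum_j\mu(Q_j)F_j(x_j)<\varepsilon.$$

The width is $\lesssim md$. Under (A1) and (A2), the whole construction uses $\lesssim md$ fixed neurons. In those cases, on each of the three intervals determined by $I$, cut off $W_k,w_k$ near the endpoints and mollify them in time. This preserves the conditions outside $I$. The coefficients stay bounded and converge in $L^2(0,1)$, so Grönwall's inequality shows that the strict estimate persists. ∎

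### 3.2. Proof of Theorem 7

Let $n$ be the largest power of two for which Proposition 4, with $m=Cn$ from Lemma 5, gives width at most $N$. Then $n\ge16$ and $n\asymp N/d$.

Approximate $S$ in $L^2(\mu)$ by a continuous map $S':Q\to Q$. Approximate $\alpha$ in $L^2(dt\otimes\mu)$ by a continuous function $\alpha'$ with the same bound. Take $L$ large, choose $x_j\in Q_j\cap Q$, and choose a regular $y_j\in Q$ near $S'(x_j)$. Replacing $(S,\alpha)$ by $(y_j,\alpha'(x_j))$ on $Q_j$ changes the norms in (3)–(5) by arbitrarily small amounts.

Let $z_j$ be the path of Lemma 5 for $(x_j,y_j)$, and put

$$\alpha_j(t)=\mathbf 1_I(t)\Big(\alpha'_t(x_j)+\frac1{|I|}\int_{[0,1]\setminus I}\alpha'_s(x_j)\,ds\Big).$$

The difference $\alpha_j-\alpha'(x_j)$ has integral zero and squared $L^2$ norm $\lesssim\sup|\alpha|^2/n$. Its primitive is bounded by $C\sup|\alpha|/n$. Proposition 4 with a small tolerance therefore gives (4) and (5). Together with Lemma 5, it gives (3) on $I$.

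Outside $I$ we have $\|\dot X_t-\dot{\mathbb T}_t\|\le3\sqrt d$. This contributes $\lesssim d/n$ to the velocity integral and $\lesssim\sqrt d/n$ to the position error, which proves (3). Finally, $X_t$ does not depend on $\zeta$, so $\zeta$ may be deleted when $\alpha=0$. ∎

### 3.3. Proof of Theorem 9

For a control with $\zeta=0$, set

$$V(x)=\int_0^1\|\dot X_t(x)-(X_1(x)-x)\|^2dt.$$

Since $X_1-\mathrm{id}$ is the time average of $\dot X_t$, every map $S$ satisfies

$$\mathcal E=\int V\,d\mu+\|X_1-\mathrm{id}\|_\mu^2,\qquad\int_0^1\|\dot X_t-\dot{\mathbb T}_t\|_\mu^2\,dt=\int V\,d\mu+\|X_1-S\|_\mu^2.\tag{6}$$

(i) The first identity gives $\Delta_N\ge0$. If $S_\#\mu=\nu$, then (6) and Theorem 7 with $\varepsilon\to0$ give

$$\mathcal A_N(\mu,\nu)\le\|S-\mathrm{id}\|_\mu^2+Cd^2\log N/N.$$

For atomless $\mu$, the infimum of $\|S-\mathrm{id}\|_\mu^2$ over such maps equals $W_2^2(\mu,\nu)$ [16].

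(ii) Put $G(x,y)=\phi(x)+\phi^*(y)-x\cdot y\ge0$. It vanishes when $y=S(x)$, and

$$\|x-y\|^2=2G(x,y)+\big(\|x\|^2-2\phi(x)\big)+\big(\|y\|^2-2\phi^*(y)\big).\tag{7}$$

By the definition of $\phi^*$,

$$G(x,y)\ge y\cdot h-\big(\phi(x+h)-\phi(x)\big)\qquad\text{for all }h\in\mathbb R^d.\tag{8}$$

Along an optimal sequence, couple $x\sim\mu$ and $Y\sim\nu$ so that $\mathbb E\|X_1(x)-Y\|^2\to0$. By (6) and (7),

$$\int V\,d\mu+2\,\mathbb EG(x,Y)\longrightarrow\Delta_N.\tag{9}$$

It remains to bound $\mathbb E\|Y-S(x)\|^2$. In the Lipschitz case, (8) with $h=(y-S(x))/\Lambda$ gives $\|y-S(x)\|^2\le2\Lambda G(x,y)$. The claim then follows from (6) and (9).

In general, choose $\phi$ convex on $\mathbb R^d$ with all subgradients in $Q$. Fix $i$ and $r>0$, and let $D^\pm(x)=\pm(\phi(x\pm re_i)-\phi(x))/r$. Then $D^-\le S^i\le D^+$, so (8) gives

$$|y^i-S^i(x)|\le G(x,y)/r+D^+(x)-D^-(x).$$

On each line parallel to $e_i$, the function $D^+$ is nondecreasing with values in $[0,1]$, and $D^-(x)=D^+(x-re_i)$. Hence $\int_Q(D^+-D^-)\,dx\le r$. Since $|Y^i-S^i(x)|\le1$,

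$$\mathbb E|Y^i-S^i(x)|^2\le\inf_{r>0}\big(\mathbb EG/r+r\|f\|_\infty\big)=2\sqrt{\|f\|_\infty\,\mathbb EG}.$$

Sum over $i$, and use (6) and (9). ∎

### 3.4. Proof of Theorem 10

Constants may now depend on $d$. Centre $Q$ at the origin and put

$$\phi(x)=\tfrac14\|x\|^2+\tfrac14\big(\|x\|-\tfrac14\big)_+,\qquad S=\nabla\phi.$$

The map $S$ sends $Q$ into $Q$, and $\|S(x)-S(x')\|\ge\frac12\|x-x'\|$. Pushing forward by $S$ therefore preserves absolute continuity and boundedness of densities. Define $V$ and $G$ as above.

Let $\mu$ be absolutely continuous and let $\nu=S_\#\mu$. By (7), $S$ is optimal. By (6) and (7), every control with $\zeta=0$ satisfies

$$\mathcal E-W_2^2(\mu,\nu)=\int H\,d\mu+\int\big(\|y\|^2-2\phi^*(y)\big)\,d(\mu_1-\nu),\tag{10}$$

where $H(x)=V(x)+2G(x,X_1(x))\ge0$. The function $\phi^*$ is continuous and has quadratic growth. The last integral therefore tends to zero when $W_2(\mu_1,\nu)\to0$.

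Let $\lambda_\delta$ be the uniform probability measure on the shell $\{|\|x\|-\frac14|<\delta\}$. We claim that there are small $c_0,c_1>0$ such that every control of width $N$ satisfies

$$\int H\,d\lambda_\delta\ge c_1\delta\qquad\text{whenever }N\delta\le c_0.\tag{11}$$

Given (11), the first assertion follows from (10) with $\mu=\lambda_{c_0/N}$. For the second, take $\mu=\frac6{\pi^2}\sum_{k\ge1}k^{-2}\lambda_{c_02^{-k}}$ and keep the term $k=\lceil\log_2N\rceil$.

We prove (11) by finding $d+2$ nearby particles whose velocities no affine field can produce.

*Step 1: random test points.* Fix affinely independent $u_0,\dots,u_d\in B(e_1/2,1/8)$, and put $u_{d+1}=-e_1/2$. There are $\kappa\in(0,1/16)$ and $K$ such that, whenever $\|u_k'-u_k\|\le3\kappa$ for all $k$,

$$u'_{d+1}=\sum_{k=0}^d\omega_ku_k',\qquad\sum_k\omega_k=1,\qquad\sum_k|\omega_k|\le K.\tag{12}$$

Independently choose a uniform rotation $O$, a uniform point $U\in B(0,\kappa)$, and a uniform time $t\in(0,\kappa\delta)$. Set

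$$x_k=O\big(e_1/4+\delta(u_k+U)\big).$$

For small $\delta$, these points lie in the shell, at distance greater than $\delta/4$ from the sphere of radius $1/4$. The point $x_{d+1}$ is inside that sphere and the others are outside.

The law of $x_k$ is the rotational average of the uniform law on a ball of radius $\kappa\delta$. Its density is at most $C\delta^{d-1}/\delta^d$, so this law is at most $C\lambda_\delta$.

*Step 2: a good outcome.* Fix a small $\beta\in(0,\kappa)$, and put $h=\delta^{-1}\int H\,d\lambda_\delta$. Consider the events:

- (a) $H(x_k)\le\beta\delta$ for all $k$;
- (b) $\|\dot X_t(x_k)-(X_1(x_k)-x_k)\|\le\beta$ for all $k$;
- (c) $v_t$ is affine on $B(Oe_1/4,\delta)$.

By Markov's inequality, (a) fails with probability at most $Ch/\beta$, and (b) with probability at most $Ch/(\kappa\beta^2)$.

The field $v_t$ is affine on every ball that avoids its at most $dN$ activation hyperplanes. Each one-dimensional projection of $Oe_1$ has density proportional to $(1-s^2)^{(d-3)/2}$, which is bounded because $d\ge3$. Thus (c) fails with probability at most $CN\delta$.

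If $c_0,c_1$ are small in terms of $\beta$ and (11) fails, some outcome therefore satisfies (a)–(c).

*Step 3: the contradiction.* The Hessian of $\phi$ is bounded on $B(x_k,\delta/4)$. Apply (8) with an increment of length $\delta/4$. Together with (a), this gives $\|X_1(x_k)-S(x_k)\|\le2\beta+C\delta$. Hence, by (b),

$$\big\|v_t(X_t(x_k))-s_kOe_1/8\big\|\le3\beta+C\delta,\tag{13}$$

where $s_k=1$ for $k\le d$ and $s_{d+1}=-1$.

We also have $\|X_1(x_k)-x_k\|\le1$, so

$$\|X_t(x_k)-x_k\|\le t+\sqrt{tV(x_k)}\le2\kappa\delta.$$

Thus $X_t(x_k)=O(e_1/4+\delta u_k')$ with $\|u_k'-u_k\|\le3\kappa$. These points lie in the ball in (c). Applying the affine field $v_t$ to (12) and using (13), we obtain

$$\tfrac14\le(K+1)(3\beta+C\delta).$$

This is false if first $\beta$, and then $c_0$, are chosen small enough. ∎

### 3.5. Proof of Theorem 11

The lower bound follows from the definition of $\mathrm{WFR}$ and from (W1). For the upper bound, (W1) and lower semicontinuity let us assume that $\nu\neq0$ is supported on finitely many regular points. Put $\mathfrak m=\mu(Q)+\nu(Q)$.

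Let $n$ be the largest cube for which Proposition 4, with $m=Cn\log n$, gives width at most $N$. Then $n\ge27$ and $n\gtrsim N/(d\log N)$. The images $\hat\mu,\hat\nu$ of $\mu,\nu$ under $\lceil\cdot\rceil_{1/n}$ satisfy, by (W1),

$$\mathrm{WFR}^2(\hat\mu,\hat\nu)\le\mathrm{WFR}^2(\mu,\nu)+Cd\,\mathfrak m/n.$$

Take the quadruples (W2) for $\hat\mu,\hat\nu$. After splitting their masses proportionally, we can attach to each a regular point $y'\in Q$ so that $\lceil y'\rceil_{1/n}=y$ and $\sum r_1^2\delta_{y'}=\nu$.

Since $\mu$ is atomless, the largest mass of a cell tends to zero as $L\to\infty$. We can therefore partition the cells of positive mass into nonempty groups, one per quadruple, whose masses tend to $r_0^2$. If $r_0=0$, we take the group to be a single cell, called a seed. Otherwise we choose all its cells among those that round to $x$. Replace $r_0^2$ by the mass of the group, and replace $r_1$ by $\max\{r_1,1/L\}$.

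We now define the data of Proposition 4, with target $y'$ for each group.

- On $[4/n,5/n]$, move each seed to its point $x$, one seed and one coordinate at a time, with $\alpha_j=0$. This path is $Cn$-aligned. The number of seeds is fixed and their masses tend to zero, so its energy tends to zero as $L\to\infty$.
- On $[5/n,1-4/n]$, let each group follow its path from Lemma 6, affinely reparametrized, with $\alpha_j=2\dot r/r$. The group then has mass $r^2$, and $r^2\alpha_j^2/4=\dot r^2$.

Apply Proposition 4, let $\varepsilon\to0$, and then let $L\to\infty$. The terminal measures converge weakly to $\nu$. In the limit, the energy outside $I$ is $\lesssim d\,\mathfrak m/n$. Consequently

$$\mathcal B_N(\mu,\nu)\le(1-9/n)^{-1}\Big(\mathrm{WFR}^2(\hat\mu,\hat\nu)+Cd\,\mathfrak m\,n^{-2/3}\Big)+Cd\,\mathfrak m/n.$$

Since $\mathrm{WFR}^2(\hat\mu,\hat\nu)\le\mathfrak m$, the theorem follows. ∎

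## Appendix A. Proofs of the lemmas

We first record an interpolation property. Under (A1) and (A2), the elements of $\mathcal G_m$ are respectively

$$e^{-s^2}P(e^{2s})\qquad\text{and}\qquad\frac{e^sP(e^s)}{\prod_{0\le k<3m}(e^s+e^k)},$$

where $P$ is any polynomial of degree less than $3m$. By Hermite interpolation, their derivatives of orders $0,1,2$ can be prescribed at up to $m$ distinct nodes.

Under (A3), four knots give a function supported near a node and equal to any prescribed affine function on a smaller neighbourhood. Values and first derivatives can therefore be prescribed at up to $m$ nodes. In all cases, the coefficients can be chosen continuously while the nodes remain distinct.

### A.1. Proof of Lemma 1

Call the two configurations $p,q$. It suffices to join them by a trajectory of length $\int|\dot p|\,dt\le K\delta/2$. Indeed, we may then use a new time proportional to $\int(|\dot p|+\varepsilon')\,dt$, with $\varepsilon'>0$ small. This gives the speed bound and multiplies $W_k$ by a bounded function.

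*Case (A3).* Choose an intermediate configuration $p'$ within $\delta$ of $z$. Move the points one at a time along segments, first from $p$ to $p'$ and then to $q$. Since $d\ge2$, no collision occurs for almost every $p'$.

By compactness, each segment splits into finitely many pieces with the following property. Some projection $x\mapsto u\cdot x$ maps the piece onto a compact interval that contains no projection of a resting point. Choose a trapezoidal function $g$ equal to $1$ on that interval and to $0$ at those projections. A vector multiple of $g(u\cdot x)$ performs the motion with four neurons. The total length is at most $4M\delta$.

*Cases (A1) and (A2).* Let $Z$ be the set of coordinates of $z$. Choose $g_0,g_1,g_2,g_*\in\mathcal G_m$ such that, at every $\beta\in Z$,

$$g_k(s)=(s-\beta)^k+O(|s-\beta|^3),\qquad g_*(\beta)=\beta.$$

*Step 1: contraction.* Let $\Phi_s$ be the scalar flow of $-g_1$, applied to each coordinate. Near $\beta\in Z$, we have $|g_1(u)|\le2|u-\beta|$ and $|\Phi_s(u)-\beta|\le e^{-s/2}|u-\beta|$. The trajectories of $p$ and $q$ thus have length at most $4\delta$. Moreover,

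$$\partial_u\big(e^s\Phi_s(u)\big)=\exp\int_0^s\big(1-g_1'(\Phi_{s'}(u))\big)\,ds'$$

converges uniformly to a positive function. Hence $e^s(\Phi_s(u)-\beta)$ converges to a strictly increasing function of $u$.

With $\rho=e^{-s}$, we can therefore write

$$\Phi_s(p)=z+\rho\xi_\rho,\qquad\Phi_s(q)=z+\rho\xi'_\rho,$$

where $\xi_\rho\to\xi$ and $\xi'_\rho\to\xi'$ as $\rho\to0$. The pairs $(z_j,\xi_j)$ are distinct, and so are the pairs $(z_j,\xi_j')$.

*Step 2: the limiting system.* Write positions as $z_j+\rho u_j$. In the variables $u_j$, the admissible fields $\rho^{1-k}g_k(x^l)e_i$ and $\rho\,(g_*(x^i))_i$ converge locally uniformly, as $\rho\to0$, to

$$\dot u_j=(u_j^l)^ke_i\quad(k=0,1,2)\qquad\text{and}\qquad\dot u_j=z_j.\tag{14}$$

Running the last field for a suitable time makes both $\xi$ and $\xi'$ simple.

The other fields satisfy the Lie rank condition on the manifold of simple configurations, which is connected because $d\ge2$. To see this, let $\mathfrak g$ be the Lie algebra on $\mathbb R^d$ generated by $(u^l)^k\partial_i$, $k\le2$. For $l\ne i$,

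$$[(u^l)^2\partial_l,(u^l)^k\partial_i]=k(u^l)^{k+1}\partial_i.$$

Thus $\mathfrak g$ contains $P(u^l)\partial_i$ for every polynomial $P$. By Lagrange interpolation, it has full rank at any configuration whose points are separated by every coordinate. Every simple configuration has this property after a rotation. Finally, $\mathfrak g$ is invariant under rotations, since it contains all linear fields and bracketing with them does not increase the degree.

We use the Chow–Rashevskii theorem in its normal reachability form [19]. Under the rank condition on a connected manifold, any point can be steered to any other by a finite composition of the flows, with positive or negative times, whose endpoint map is a submersion at the chosen times.

Composing with the two translations and fixing redundant times, we obtain an endpoint map $E$ for (14), starting from $\xi$. It is a diffeomorphism from a small closed ball in $\mathbb R^{dM}$ onto a neighbourhood of $\xi'$.

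*Step 3: return to the network.* The corresponding endpoint maps $E_\rho$ of the neural fields, starting from $\xi_\rho$, are continuous and converge uniformly to $E$. By Brouwer's theorem, their images contain $\xi'_\rho$ for small $\rho$. The rescaled trajectories have bounded length, so we have joined $\Phi_s(p)$ to $\Phi_s(q)$ with length $O(\rho)$. Reversing the contraction leads to $q$. For small $\rho$, the total length is at most $9\delta$. ∎

### A.2. Proof of Lemma 2

By density, assume that the $\alpha_j$ are step functions whose values are pairwise distinct at each time. Subdivide $I$ so that, on each open subinterval, the $\alpha_j$ are constant, $z$ is affine, and distinct coordinate functions do not meet. Remove a window of radius $\tau$ around each division point, including the endpoints of $I$.

On each remaining compact interval, interpolation gives $g_t,h_t\in\mathcal G_m$ with bounded coefficients such that, near every coordinate function $\beta(t)$ of $z$,

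$$g_t(s)=\dot\beta+O(|s-\beta(t)|^2),\qquad h_t(s)=s-\beta(t)+O(|s-\beta(t)|^2).$$

Set $v_t^i(x)=g_t(x^i)$ and $\zeta_t(x)=h_t(x^1)/\rho$. Start from the configuration $(z_j+\rho\alpha_je_1)_j$, which is simple for small $\rho$. Each deviation $u=p_j^i-z_j^i$ satisfies $\dot u=O(u^2)$. Hence, for fixed $\tau$,

$$p_j=z_j+\rho\alpha_je_1+O(\rho^2),\qquad\dot p_j=\dot z_j+O(\rho^2),\qquad\zeta_t(p_j)=\alpha_j+O(\rho).$$

It remains to fill the windows. Take $\rho$ small in terms of $\tau$, and require the two given configurations to be within $\tau$ of the endpoints of $z$. At a division point $s$, the configurations to be joined are then simple and within $K'\tau$ of $z(s)$, with $K'$ independent of $\tau$. Lemma 1 joins them at a speed bounded independently of $\tau$.

The windows therefore contribute $O(\tau)$ to the estimate. Choose first $\tau$, and then $\rho$, small enough. ∎

### A.3. Proof of Lemma 3

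Choose a bump $\chi$ with $0\le\chi\le\chi(0)=1$ that vanishes at infinity. In the three cases, take $e^{-s^2}$, a multiple of $\sigma_0(s+1)-\sigma_0(s-1)$, and $(1-|s|)_+$. Call the points of $\Gamma=(c+\frac1n\mathbb Z)\cap[-1,2]$ *gates*, and set

$$u_\varsigma(s)=1-2\sum_{\gamma\in\Gamma}\chi\Big(\frac{s-\gamma}\varsigma\Big),\qquad U_\varsigma(x)=\big(u_\varsigma(x^i)\big)_i.$$

For small $\varsigma$, we have $|u_\varsigma|\le2$, and $u_\varsigma<0$ on $\Gamma$. Also $u_\varsigma\to1$ uniformly away from $\Gamma$.

A point $s$ between two gates therefore cannot cross the next gate $\gamma$. It moves at a speed tending to $1$ until it enters any given neighbourhood of $\gamma$, and then remains there. Its position at time $t$ converges to $\min\{s+t,\gamma\}$, locally uniformly in $s$. Taking $t=1/n$ proves (i).

For (ii), fix $0<\theta<\eta$. In each coordinate, repeat the following cycle $L$ times: use the field $u_\varsigma$ for time $\eta-\theta$, then the constant field $1$ for time $\theta$. The total duration is $1/n$.

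Let $s\in[0,1]\cap(b-\eta+\theta,b)$, where $b\in c+\eta\mathbb Z$. Let $k\in\{0,\dots,L-1\}$ be such that $b+k\eta$ is a gate. In the limit $\varsigma\to0$, the point moves as follows.

- The first $k$ cycles add $k\eta$.
- The next cycle stops the point at the gate and then moves it forward by $\theta$.
- Each remaining cycle adds $\eta$, without reaching another gate.

The final position is $b+(L-1)\eta+\theta$. On $[1/n,2/n]$, a constant field of size at most $2$, independent of $b$, translates it to $b-\eta/2$.

We have proved convergence to the cell centre except at points with a coordinate in $c+\eta\mathbb Z+[0,\theta]$. By the choice of $c$, the $\mu$-mass of this set tends to zero with $\theta$. A diagonal sequence proves (ii). ∎

### A.4. Proof of Lemma 5

We construct $z$ on $[4/n,1/2]$; the other half is symmetric. Write $\ell(t)=(1-t)x+ty$. For $k\ge2$ with $t_k=2^k/n\le1/2$, put $h_k=\frac12\sqrt{t_k/n}$. Thus $h_2=1/n$ and $h_k\le t_k$. Set

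$$z(t_2)=\lceil x\rceil_{1/n},\qquad z(t_k)=\lceil\ell(t_k)\rceil_{h_k}\quad(k\ge3),$$

and interpolate linearly. Then $|z^i(t_k)-\ell^i(t_k)|\le5h_k$, which gives the position estimate.

On $[t_k,t_{k+1}]$, a coordinate has $\lesssim1/h_k$ possible initial values. Each initial value allows $\lesssim t_k/h_k$ final values. Over all $x,y,i$, there are thus $\lesssim t_k/h_k^2=4n$ distinct affine functions.

The squared velocity error on this interval integrates to $\lesssim dh_k^2/t_k\lesssim d/n$. There are $\lesssim\log n$ intervals. ∎

### A.5. Proof of Lemma 6

Normalize so that $\max\{r_0,r_1\}=1$. Write $(1-t)r_0+tr_1e^{\mathrm i\theta}=re^{\mathrm i\varphi}$, and put $\gamma=x+\varphi\,(y-x)/\theta$, with $\gamma=x$ if $\theta=0$. The angle $\varphi$ increases from $0$ to $\theta$, and

$$r^2\dot\varphi^2+\dot r^2=|r_0-r_1e^{\mathrm i\theta}|^2\le2,\qquad r^2\dot\varphi=r_0r_1\sin\theta.$$

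In particular, $r^2\dot\gamma$ is constant. Every path $z$ from $x$ to $y$ therefore satisfies

$$\int_0^1\big(r^2\|\dot z\|^2+\dot r^2\big)dt=|r_0-r_1e^{\mathrm i\theta}|^2+\int_0^1r^2\|\dot z-\dot\gamma\|^2dt.\tag{15}$$

By symmetry, we work on $[0,1/2]$. Since $\theta\le\pi/2$, we have $r^2\ge(1-t)^2r_0^2+t^2r_1^2$. Hence $r\asymp(1-t)r_0+tr_1$, and

$$t\le r\le1,\qquad\dot\varphi\le1/t,\qquad r\sin\varphi\le t,\qquad r|\ddot\varphi|=2|\dot r|\dot\varphi\lesssim\dot\varphi.\tag{16}$$

Write $n=K^3$. For $0\le k\le K$, put $t_k=k^3/(2n)$. The interval $I_k=[t_{k-1},t_k]$ has length $\tau_k\asymp k^2/n$. For $k\ge1$, let $\varrho_k$ be the power of two in $[1/r(t_k),2/r(t_k))$, and put $h_k=\varrho_kk/n$. Then $1\le\varrho_k\le4n$. Set $z(0)=x$ and $z(t_k)=\lceil\gamma(t_k)\rceil_{h_k}$, and interpolate linearly.

On $I_k$ we have $r\lesssim1/\varrho_k$. For $k\ge2$, the bound $t_k\le8t_{k-1}$ gives $r\asymp1/\varrho_k\asymp1/\varrho_{k-1}$ there. For every $k$,

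$$\|\gamma(t_k)-\gamma(t_{k-1})\|\lesssim\varrho_k\tau_k\asymp kh_k.\tag{17}$$

This follows from $r\dot\varphi\le\sqrt2$ when $k\ge2$, and from $r\sin\varphi\le t$ when $k=1$.

*Alignment.* On $I_k$, the mesh sizes at the two endpoints can be chosen in $\lesssim\log n$ ways. For each choice, a coordinate has $\lesssim n/k$ initial values. By (17), each allows $\lesssim k$ final values. This gives $\lesssim n\log n$ affine functions.

*Energy.* Let $\bar v_k$ be the mean of $\dot\gamma$ on $I_k$. The rounding contributes

$$\int_{I_k}r^2\|\dot z-\bar v_k\|^2dt\lesssim\frac{dh_k^2}{\varrho_k^2\tau_k}\lesssim\frac dn.$$

For $k\ge2$, Poincaré's inequality and (16) give

$$\int_{I_k}r^2\|\dot\gamma-\bar v_k\|^2dt\lesssim\tau_k^2\int_{I_k}r^2\ddot\varphi^2\,dt\lesssim\frac{\tau_k^2}{t_k}\int_{I_k}\dot\varphi\,dt\lesssim\frac Kn\int_{I_k}\dot\varphi\,dt.$$

For $k=1$, the left side is $\lesssim1/n$, because $r\|\dot\gamma\|$ and, by (17), $r\|\bar v_1\|$ are bounded. Summing over $k$ bounds the last term of (15) by $CdK/n=Cdn^{-2/3}$. ∎
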